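# Reward-free Fine-tuning: The Minimax Cost of Choosing the Reward after Seeing the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hybrid reinforcement learning (RL), a learner supplements an offline dataset with online episodes. Li et al. (2023) showed that these episodes can be collected without knowing the reward, at a cost governed by single-policy partial concentrability. Their guarantee concerns a reward fixed independently of the data. We ask what it costs to be correct for *all* rewards at once, each judged by how well the dataset covers its own optimal policy. In pure online RL, this multiplies the sample complexity by the number of states $S$. For tabular hybrid RL we determine the minimax rate up to logarithmic factors, after a polynomial burn-in in part of the parameter range. The factor $S$ is unavoidable on the uncovered part of the optimal policy. On the covered part, uniformity costs only an additive $H^2SC/\varepsilon^2$ episodes, where $H$ is the horizon and $C$ the concentrability coefficient. In particular, $\widetilde O(H^3SC/\varepsilon^2)$ offline trajectories, the number needed for one reward, suffice for all covered rewards simultaneously. The planner is based on linear programming.

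**Keywords:** policy fine-tuning, reward-free RL, offline RL, partial concentrability, minimax rate

## 1 Introduction

Collecting data without reference to a reward leaves the user free to specify the objective later. There are two ways to formalize this freedom.

- *Reward-agnostic RL.* The reward is hidden during data collection but is fixed in advance. With $S$ states, $A$ actions and horizon $H$, online learning to a small accuracy $\varepsilon$ takes $\widetilde\Theta(H^3SA/\varepsilon^2)$ episodes (Domingues et al., 2021; Li et al., 2024b).
- *Reward-free RL.* One dataset must serve every reward simultaneously. The online cost rises to $\widetilde\Theta(H^3S^2A/\varepsilon^2)$ (Jin et al., 2020; Ménard et al., 2021; Ridel and Cohen, 2026).

The distinction matters whenever the reward depends on the data. A reward model may be fitted on the trajectories later used for planning, or a designer may revise the reward after inspecting the policy it produced. A reward-agnostic guarantee does not cover such choices.

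Li et al. (2023) brought reward-agnostic learning to the hybrid setting. Suppose that the offline distribution covers the optimal policy with density ratio at most $C$, except on a fraction $\sigma$ of its occupancy. After a burn-in, their algorithm needs $\widetilde O(H^3SC/\varepsilon^2)$ episodes in total and $\widetilde O(H^3SA\min\{H\sigma,1\}/\varepsilon^2)$ online episodes.

The usual way to make such a result uniform over rewards is to widen every confidence interval by $\sqrt S$, which multiplies both terms by $S$. However, coverage is itself a property of the reward, and it restricts which optimal policies the learner has to find. This raises the question:

> *How many offline and online episodes are needed to fine-tune simultaneously for every reward whose optimal policy the dataset partially covers?*

### 1.1 Main contributions

- **The minimax rate.** We prove upper and lower bounds that match up to logarithmic factors (Theorems 1 and 2). When at least half of the data is online and $\varepsilon$ is small, the sample complexity is
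$$
\frac{H^3S\min\{C,A\}+H^2S\min\{C,HSA\}+H^3S^2A\min\{H\sigma,1\}}{\varepsilon^2}.
$$
The first term is the cost of one covered reward. The second is the whole price of uniformity on the covered part.

- **Offline RL is reward-free at no extra cost.** With no online data and no burn-in, $\widetilde O(H^3SC/\varepsilon^2)$ trajectories suffice for all rewards with concentrability at most $C$.

- **A planner that penalizes occupancies globally.** We replace per-state confidence intervals by a norm of the policy's occupancy. Its analysis uses a multiscale description of optimal value functions. As the reward varies, they carry only about $SH/b$ bits at resolution $b$, summed over all steps. This is why the second term scales with $H^2$.

### 1.2 Notation

We write $f\lesssim g$ if $f\le cg$ for a universal constant $c$, and $f\asymp g$ if also $g\lesssim f$. The value of $c$ may change between occurrences. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors, and $[y]_+=\max\{y,0\}$. For a distribution $Q$, the mean of a function $f$ is $Qf$.

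## 2 Preliminaries and problem settings

**Episodic finite-horizon MDPs.** The state space is $\mathcal S=[S]$ and the action space is $[A]$. A step-state-action triple $x=(h,s,a)$ has an unknown next-state distribution $P_x$. A reward is any map $r$ from triples to $[0,1]$.

We represent the unknown initial distribution $\rho$ by a single triple $x_0$ at step $0$, with $P_{x_0}=\rho$ and zero reward. Triples at step $H$ lead to a fixed state. Let $\mathcal X_h$ be the set of triples at step $h$, and let $\mathcal X=\bigcup_{h=0}^H\mathcal X_h$.

For a given reward, $V^\pi_h$ and $V^\star_h$ denote the value functions of a policy $\pi$ and of an optimal policy. They vanish at step $H+1$, and $V_0^\pi$ is the expected return. The probability that $\pi$ visits $x$ is $d^\pi(x)$.

**Sampling mechanism.** The learner receives $K^{\rm off}\ge1$ independent trajectories from an unknown behavior policy with occupancy $d^{\rm off}$. This policy may be a mixture. The learner then collects $K^{\rm on}\ge0$ episodes adaptively, without reward information. We take $K^{\rm on}$ to be even and put $K=K^{\rm off}+K^{\rm on}$.

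**Concentrability.** We use the coefficient of Li et al. (2023), making its dependence on the reward explicit.

**Definition 1.** For a reward $r$ and $\sigma\in[0,1]$, let $C^\star_r(\sigma)$ be the smallest $C\ge1$ for which some deterministic optimal policy $\pi^\star$ and some set $\mathcal G$ of triples satisfy
$$
d^{\pi^\star}(x)\le C\,d^{\rm off}(x)\quad(x\in\mathcal G),\qquad \sum_{x\notin\mathcal G}d^{\pi^\star}(x)\le H\sigma .
$$

**Flows.** For a transition kernel $Q$, a *$Q$-flow* is a vector $d\ge0$ on $\mathcal X$ with $d(x_0)=1$ and
$$
\ell_h(s):=\sum_{x\in\mathcal X_{h-1}}d(x)Q_x(s)-\sum_a d(h,s,a)\ \ge0\qquad(1\le h\le H).
$$
A flow is the occupancy of a policy that may abandon the episode. The probability of abandoning is $\mathsf{leak}(d)=\sum_{h,s}\ell_h(s)\le1$. For any functions $Y_0,\dots,Y_{H+1}$ with $Y_{H+1}=0$, telescoping gives
$$
\sum_{x=(h,s,a)}d(x)\big[Y_h(s)-Q_xY_{h+1}\big]=Y_0-\sum_{h,s}\ell_h(s)Y_h(s). \tag{1}
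$$

**Goal.** After collecting its data, the learner returns a map $r\mapsto\widehat\pi_r$. Let $\mathsf{err}(r)=V_0^\star-V_0^{\widehat\pi_r}$, evaluated under $r$. We seek a single event of high probability on which $\mathsf{err}(r)$ is bounded in terms of $C_r^\star(\cdot)$ for every $r$.

## 3 Algorithm

Fix $\delta\in(0,1)$ and let $\iota=c_0\log(2HSAK/\delta)$ for a large constant $c_0$. At any time, $N(x)$ is the number of visits to $x$ in all the data so far. The empirical next-state distribution is $\widehat P_x$, taken to be uniform if $N(x)=0$.

The algorithm follows the imitate-explore-plan pattern of Li et al. (2023), with a different procedure at each stage.

**Stage 1: imitation.** Run the behavior-cloning policy $\pi^{\rm bc}$ for $K^{\rm on}/2$ episodes. At $(h,s)$ it samples from the empirical distribution of the offline actions there, and acts uniformly if there are none.

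**Stage 2: exploration.** Before each of the remaining $K^{\rm on}/2$ episodes, set $\kappa(x)=\min\{1,S\iota/N(x)\}$. Compute
$$
W_{H+1}=0,\qquad W_h(s)=\max_a\big\{\kappa(x)+(1-\kappa(x))\widehat P_xW_{h+1}\big\},\qquad x=(h,s,a),
$$
and play the greedy policy.

**Stage 3: planning.** For a vector $d\ge0$ that vanishes wherever $N$ does, define
$$
\|d\|_N=\sum_x\frac{d(x)}{N(x)}+S\max_x\frac{d(x)}{N(x)},
$$
with $0/0=0$. Let $d_h$ be the restriction of $d$ to $\mathcal X_h$.

A *plan* consists of a $\widehat P$-flow $d$ of this kind, a splitting $d=d'+d''$ into nonnegative parts, and a number $\eta\in\{2^{-i}:0\le i\le\log_2K\}$. Its penalty is
$$
\mathsf{pen}=c_{\rm b}H\bigg[\eta+\frac{\iota^3\|d'\|_N}{\eta}+\sum_xd''(x)\sqrt{\frac{S\iota}{N(x)}}+\iota\sum_{h=0}^H\|d_h\|_N\bigg], \tag{2}
$$
where $c_{\rm b}$ is a large constant.

Given $r$, choose a plan maximizing $\langle d,r\rangle-\mathsf{pen}$. Output $\widehat\pi_r(a\mid h,s)\propto d(h,s,a)$, acting arbitrarily where these weights all vanish. For each $\eta$ the maximization is a linear program, so the algorithm runs in polynomial time.

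Informally, a data-dependent reward can align itself with the sampling noise at a few triples, but not at many at once. For this reason $S$ multiplies only the largest ratio in $\|d'\|_N$. The part $d''$ lets the planner use poorly sampled triples at the usual reward-free price without inflating that largest ratio.

## 4 Main results

For $C\ge1$ and $\sigma\in[0,1]$, put $p=\min\{H\sigma,1\}$ and
$$
\varepsilon^\star(C,\sigma)=\sqrt{\frac{H^3S}{K/C+K^{\rm on}/A}}+\sqrt{\frac{H^2S}{K/C+K^{\rm on}/(HSA)}}+\min\bigg\{Hp,\sqrt{\frac{H^3S^2A\,p}{K^{\rm on}}}\bigg\}. \tag{3}
$$
When $K^{\rm on}=0$, the last term is $Hp$.

**Theorem 1.** With probability at least $1-\delta$, the following statements hold simultaneously for all rewards $r$, all $\sigma\in[0,1]$ and all finite $C\ge C_r^\star(\sigma)$.

(a) We have $\mathsf{err}(r)\lesssim\iota^2\,\varepsilon^\star(C,\sigma)$, provided that either
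$$
K^{\rm off}\ge H^3S^2A\quad\text{and}\quad K^{\rm on}\ge H^2S^3A, \tag{4}
$$
or
$$
K^{\rm on}\le K^{\rm off}\quad\text{and}\quad K^{\rm on}/A\le K/C. \tag{5}
$$

(b) For all sample sizes,
$$
\mathsf{err}(r)\lesssim\iota^2\min\bigg\{\sqrt{\frac{H^3SC}{K}}+\frac{H^3SC}{K^{\rm off}}+H^2\sigma,\ \sqrt{\frac{H^3S^2A}{K^{\rm on}}}\bigg\}.
$$

The rate cannot be improved beyond logarithms, even when $C$ and $\sigma$ are known.

**Theorem 2.** There are universal constants $c_1,c_2>0$ with the following property. Let $A\ge3$, $S\ge c_1\log(HA)$, $H\ge c_1\log S$, $C\ge4$ and $\sigma\in[0,1]$. For any sample sizes and any algorithm, there are an MDP and a behavior policy such that, with probability at least $1/4$, some reward $r$ satisfies
$$
C_r^\star(\sigma)\le C\qquad\text{and}\qquad\mathsf{err}(r)\ge\frac{c_2}{\log S}\min\{H,\varepsilon^\star(C,\sigma)\}.
$$

We discuss some consequences, ignoring logarithmic factors.

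**Comparison with pure offline RL.** If $K^{\rm on}=0$, then (5) always holds. Every reward with $C_r^\star(0)\le C$ is solved to accuracy $\sqrt{H^3SC/K}$. This equals the minimax rate for one fixed reward (Li et al., 2024a). The required sample size is linear in $S$ and depends on $A$ only logarithmically, although the model has order $HS^2A$ parameters.

**When is uniformity free?** Suppose that $K^{\rm on}\ge K^{\rm off}$, that (4) holds, and that $\sigma=0$. The table gives $\varepsilon^2$ times the sample complexity. The middle column follows from Xie et al. (2021) and Li et al. (2023).

| Concentrability | One fixed reward | All covered rewards |
|---|---|---|
| $4\le C\le A$ | $H^3SC$ | $H^3SC$ |
| $A\le C\le HA$ | $H^3SA$ | $H^3SA$ |
| $HA\le C\le HSA$ | $H^3SA$ | $H^2SC$ |
| $C\ge HSA$ | $H^3SA$ | $H^3S^2A$ |

Uniformity is therefore free up to $C\asymp HA$. A dataset with $A\ll C\ll HSA$ gives no minimax gain for a fixed reward, yet it saves up to a factor $S$ in the reward-free problem.

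**Comparison with pure online RL.** If $C\lesssim1$ and $H\sigma\lesssim1/(SA)$, hybrid learning saves a factor $SA$ over reward-free exploration. For a fixed reward, the corresponding saving is $A$. On the other hand, Theorem 2 shows that the miscoverage term of Li et al. (2023) must grow by the full factor $S$.

**Adaptivity.** The algorithm uses neither $C$ nor $\sigma$. Each reward receives the bound for its own best choice of $\sigma$, and the reward may be an arbitrary function of the data.

## 5 Related works

**Hybrid RL.** Xie et al. (2021) determined the cost of fine-tuning from a known reference policy. Li et al. (2023) introduced partial concentrability and the use of online episodes to imitate the dataset. Later works treat function approximation, regret and shifted dynamics (Tan and Xu, 2024; Tan et al., 2024; Huang et al., 2025; Wu et al., 2026). Zhang and Zanette (2023) design a single reward-free exploration policy from offline data, with an online sample size that scales with $S^2A$.

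**Reward-free learning.** Stage 2 is a variant of the $1/N$ exploration bonus of Ménard et al. (2021). Yin and Wang (2021) study offline reward-free learning under uniform coverage, where uniformity over rewards costs a factor $S$. Chen and Zhang (2026) study online learning for a finite list of rewards.

The closest precursor of our evaluation bound is due to Al-Marjani et al. (2023). They prove a Hoeffding-type bound in terms of $\sum_x d^\pi(x)^2/N(x)$, uniform over rewards and deterministic policies, and use it for instance-dependent online exploration. It already shows that spread-out occupancies make uniformity cheaper. At concentrability $C$, its leading term corresponds to $H^4SC/\varepsilon^2$ episodes. Our Lemma 2 separates the cost of selecting a policy from the cost of selecting a reward, and gives the sharp horizon dependence of each.

**Techniques.** Occupancy programs with controlled density ratios appear in Zhan et al. (2022) and Ozdaglar et al. (2023). Total-variance arguments go back to Azar et al. (2013). Our main hard instance combines the sign-vector construction of Jin et al. (2020) with the waiting state and tree of Domingues et al. (2021). The pure online lower bound $H^3S^2A/\varepsilon^2$ is due to Ridel and Cohen (2026).

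## 6 Analysis of Theorem 1

We generate the data by attaching to each triple $x$ an independent i.i.d. sequence from $P_x$. The $i$-th visit to $x$ reads the $i$-th entry.

The proof uses polynomially many events, each failing with probability at most $2e^{-\iota}$. For large $c_0$ they hold together with probability at least $1-\delta$. All statements below are made on their intersection. The lemmas are proved in Appendix A.

### 6.1 Step 1: evaluating all flows under all rewards

For $f:\mathcal S\to[0,1]$ and $\lambda\in(0,1/2]$, write $g=f-P_xf$ and
$$
\Gamma_x(f,\lambda)=\Big[\lambda|\widehat P_xg|-\lambda^2\min\{\widehat P_xg^2,P_xg^2\}\Big]_+ .
$$

**Lemma 1.** Fix $\lambda$ and a deterministic class $\mathcal F$ of sequences $(f_1,\dots,f_{H+1})$ of $[0,1]$-valued functions. Suppose that $\mathcal F$ contains a $1/K$-net in the supremum norm of size at most $e^{D\iota}$, where $D\ge1$. With probability at least $1-e^{-\iota}$, at all times, for all $f\in\mathcal F$ and all $d\ge0$ supported on visited triples,
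$$
\sum_{x=(h,s,a)}d(x)\,\Gamma_x(f_{h+1},\lambda)\lesssim\iota\bigg(\sum_x\frac{d(x)}{N(x)}+D\max_x\frac{d(x)}{N(x)}\bigg).
$$

Apply this to the class of sequences that do not depend on $h$, with $D=S$ and $\lambda=1/3$. Writing $\gamma_x(f)=9\Gamma_x(f,1/3)$, we obtain, for all $h$, $d$ and $f:\mathcal S\to[0,1]$,
$$
\sum_{x\in\mathcal X_h}d(x)\gamma_x(f)\lesssim\iota\|d_h\|_N,\qquad\text{and in particular}\qquad\gamma_x(f)\lesssim\frac{S\iota}{N(x)}. \tag{6}
$$

Let $\psi(y)=y+y^2$, which is convex and $3$-Lipschitz on $[0,1]$. We have
$$
\widehat P_x\psi(f)=\psi(P_xf)+(1+2P_xf)\widehat P_xg+\widehat P_xg^2,\qquad P_x\psi(f)=\psi(P_xf)+P_xg^2.
$$
It follows that
$$
\psi(P_xf)\le\widehat P_x\psi(f)+\gamma_x(f),\qquad\psi(\widehat P_xf)\le P_x\psi(f)+\gamma_x(f). \tag{7}
$$

Summing (6) over $h$ charges the factor $S$ once per step. The next lemma charges it only once overall.

**Lemma 2.** If $c_{\rm b}$ is large enough, then for every reward and every plan,
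$$
\sum_{x=(h,s,a)}d(x)\big|(\widehat P_x-P_x)V^\star_{h+1}\big|\le\tfrac12\,\mathsf{pen}.
$$

### 6.2 Step 2: performance of the planner

We need an empirical flow that follows the optimal policy and has a small penalty. The next lemma supplies one. It concerns Markov chains, viewed as MDPs with one action.

**Lemma 3.** Let $Q,Q'$ be kernels of two Markov chains and let $\mu$ be a $Q$-flow. Suppose that for $0\le h<H$ and all $f:\mathcal S\to[0,1]$,
$$
\sum_s\mu_h(s)\Big[3\big|(Q'_{h,s}-Q_{h,s})f\big|-\mathrm{Var}_{Q_{h,s}}(f)\Big]_+\le e_h,
$$
and put $e=\sum_he_h$. Then there are weights $z_h(s)\in[0,2]$ such that $d=z\mu$ is a $Q'$-flow and
$$
\mathsf{leak}(d)\le2\,\mathsf{leak}(\mu)+2e,\qquad\sum_s\mu_h(s)(z_h(s)-1)^2\le4e\quad\text{for all }h.
$$

**Proposition 1.** Let $r$ be any reward, with a deterministic optimal policy $\pi^\star$. Let $\mu$ be a $P$-flow that uses only the actions of $\pi^\star$ and vanishes wherever $N$ does. For every $\mathcal B\subseteq\mathcal X\setminus\{x_0\}$,
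$$
\frac{\mathsf{err}(r)}H\lesssim\mathsf{leak}(\mu)+\sqrt{\iota^3\|\mu\mathbf 1_{\mathcal B^{\rm c}}\|_N}+\sum_{x\in\mathcal B}\mu(x)\sqrt{\frac{S\iota}{N(x)}}+\iota\sum_h\|\mu_h\|_N. \tag{8}
$$

*Proof.* Let $G(x)=V_h^\star(s)-r(x)-P_xV^\star_{h+1}\ge0$. For a $\widehat P$-flow $d$, define
$$
\mathsf{gap}(d)=\sum_xd(x)G(x)+\sum_{h,s}\ell_h(s)V_h^\star(s).
$$
By (1),
$$
\langle d,r\rangle=V_0^\star-\mathsf{gap}(d)+\sum_xd(x)(\widehat P_x-P_x)V^\star_{h+1}.
$$
Denote the chosen flow by $\widehat d$ and its penalty by $\widehat{\mathsf{pen}}$. Optimality of the chosen plan and Lemma 2 give, for every other plan,
$$
\mathsf{gap}(\widehat d\,)+\tfrac12\widehat{\mathsf{pen}}\le\mathsf{gap}(d)+\tfrac32\mathsf{pen}. \tag{9}
$$

*The left side of (9) controls the true error.* Let $Y_h=(V_h^\star-V_h^{\widehat\pi_r})/H$. Then $Y_h(s)$ is the average, under $\widehat\pi_r$, of the numbers $G(x)/H+P_xY_{h+1}\in[0,1]$. By convexity and (7),
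$$
\sum_a\widehat d(x)\,\psi(Y_h(s))\le\sum_a\widehat d(x)\Big[\frac{3G(x)}H+\widehat P_x\psi(Y_{h+1})+\gamma_x(Y_{h+1})\Big].
$$
Sum over $(h,s)$ and apply (1) to $\psi(Y)$. Using (6) and $Y_h\le\psi(Y_h)\le2V_h^\star/H$, we get
$$
\mathsf{err}(r)\le3\,\mathsf{gap}(\widehat d\,)+cH\iota\sum_h\|\widehat d_h\|_N\lesssim\mathsf{gap}(\widehat d\,)+\widehat{\mathsf{pen}}.
$$

*A plan for the right side of (9).* Apply Lemma 3 to the chains that $\pi^\star$ induces under $P$ and $\widehat P$. By (6) we may take $e_h\lesssim\iota\|\mu_h\|_N$. This gives a $\widehat P$-flow $d\le2\mu$. Since $G=0$ on its support,
$$
\mathsf{gap}(d)\le H\,\mathsf{leak}(d)\lesssim H\Big(\mathsf{leak}(\mu)+\iota\sum_h\|\mu_h\|_N\Big).
$$
Take $d''=d\mathbf 1_{\mathcal B}$ and $d'=d-d''$. The second term of (8) is at least $K^{-1/2}$, because $x_0\notin\mathcal B$. If it exceeds $1$, then (8) is trivial. Otherwise choose $\eta$ within a factor two of it and substitute into (2) and (9). ∎

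### 6.3 Step 3: coverage provided by the online stages

Call a triple *thin* if $N(x)<Kd^{\rm off}(x)/400$. Let $\mathcal T$ be the set of thin triples.

**Lemma 4.** For every deterministic policy $\pi$,
$$
\sum_{x=(h,s,\pi_h(s))\in\mathcal T}d^{\rm off}(x)\lesssim\frac{\iota HS}{K^{\rm off}}\times\begin{cases}1,&K^{\rm on}\le K^{\rm off},\\ H,&K^{\rm on}>K^{\rm off}.\end{cases}
$$

Put $\alpha=HS^2A/K^{\rm on}$. Let $\mu^\pi$ be the $P$-flow that follows $\pi$ but abandons the episode with probability $\kappa(x)$ just before executing each $x\ne x_0$. Here $\kappa$ is computed from the final counts. This flow vanishes wherever $N$ does.

**Lemma 5.** If $K^{\rm on}>0$, then every deterministic policy $\pi$ satisfies
$$
\mathsf{leak}(\mu^\pi)\lesssim\iota^2\alpha,\qquad\sum_x\frac{\mu^\pi(x)}{N(x)}\lesssim\frac{\iota\alpha}S,\qquad\|\mu^\pi\|_N\le\sum_h\|\mu_h^\pi\|_N\lesssim\iota\alpha .
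$$

### 6.4 Step 4: putting the pieces together

Fix $r,\sigma,C$, and take $\pi^\star$ and $\mathcal G$ from Definition 1. Set
$$
\beta=\frac{SC}K,\qquad\tau=\begin{cases}HSC/K^{\rm off},&K^{\rm on}\le K^{\rm off},\\H^2SC/K^{\rm off},&K^{\rm on}>K^{\rm off},\end{cases}\qquad q=H\sigma+\tau,\qquad E=\frac{\mathsf{err}(r)}{\iota^2H}\le1.
$$
Let $\mathcal B_0=(\mathcal G^{\rm c}\cup\mathcal T)\setminus\{x_0\}$. By Lemma 4, $\sum_{x\in\mathcal B_0}d^{\pi^\star}(x)\lesssim\iota q$. Outside $\mathcal B_0$ we have $d^{\pi^\star}(x)/N(x)\le400C/K$. Also, $d^{\pi^\star}$ has at most $S$ nonzero entries per step.

We apply Proposition 1 three times. Since $E\le1$, any term in an upper bound on $E$ may be replaced by its square root.

First, let $\mu$ follow $\pi^\star$ and abandon just before its first triple in $\mathcal B_0$, and take $\mathcal B=\emptyset$. Then $\mathsf{leak}(\mu)\lesssim\iota q$ and $\sum_h\|\mu_h\|_N\lesssim H\beta$, so
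$$
E\lesssim\sqrt{H\beta}+q. \tag{10}
$$

Second, take $\mu=\mu^{\pi^\star}$ and $\mathcal B=\emptyset$. Lemma 5 gives
$$
E\lesssim\sqrt\alpha. \tag{11}
$$
Inequalities (10) and (11) prove part (b).

Third, take $\mu=\mu^{\pi^\star}$ and $\mathcal B=\mathcal B_0$. Then $\|\mu\mathbf 1_{\mathcal B^{\rm c}}\|_N\lesssim\min\{H\beta,\iota\alpha/S\}+\beta$. By Cauchy–Schwarz and Lemma 5, the sum over $\mathcal B$ in (8) is at most $c\sqrt{\iota^3q\alpha}$. Hence
$$
E\lesssim\sqrt{\min\{H\beta,\alpha/S\}}+\sqrt\beta+\sqrt{q\alpha}+\alpha. \tag{12}
$$

In this notation, part (a) asserts that
$$
E\lesssim\sqrt{\min\{H\beta,\alpha/S\}}+\sqrt{\min\{\beta,\alpha\}}+\phi(p),\qquad\phi(y):=\min\{y,\sqrt{y\alpha}\}, \tag{13}
$$
where $\alpha=\infty$ and $\phi(y)=y$ if $K^{\rm on}=0$. If $p=1$ or $\alpha\le\beta$, this follows from (11) and $E\le1$. So assume $p=H\sigma$ and $\beta<\alpha$. Direct substitution, in either case of the definition of $\tau$, shows that (4) implies
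$$
\alpha\le\frac1{HS}\qquad\text{and}\qquad\tau\alpha\le2\beta. \tag{14}
$$

*Case $H\beta\le\alpha/S$.* Use (10) if $q\le\alpha$ and (12) otherwise. Since $\phi$ is subadditive,
$$
E\lesssim\sqrt{H\beta}+\phi(q)\le\sqrt{H\beta}+\phi(p)+\phi(\tau).
$$
Under (5) we have $\phi(\tau)\le2H\beta$. Under (4) we have $\phi(\tau)\le\sqrt{2\beta}$. Either bound gives (13).

*Case $H\beta>\alpha/S$.* Now (5) fails, so (14) holds. Thus $\alpha\le\sqrt{\alpha/S}$ and
$$
\sqrt{q\alpha}\le\sqrt{p\alpha}+\sqrt{2\beta}\le\phi(p)+\alpha+\sqrt{2\beta}.
$$
Substituting into (12) gives (13). This proves Theorem 1. ∎

## 7 Discussion

The two components of partial concentrability respond differently when the reward may depend on the data. Distribution mismatch adds a term that is one power of $H$ below the offline rate, whereas miscoverage incurs the full factor $S$.

Our characterization leaves logarithmic gaps, and it requires the burn-in (4) when (5) fails. Theorem 1(b) still applies at smaller sample sizes, but we have not determined the exact rate there. It would also be useful to know whether the multiscale argument of Lemma 2 yields a similar saving with linear function approximation.

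## A Proofs of technical lemmas

### A.1 Proof of Lemma 1

Fix a sequence $f$ in the net. For $x=(h,s,a)$, put $g=f_{h+1}-P_xf_{h+1}$ and consider the four functions
$$
Z=\pm\lambda g-\lambda^2g^2,\qquad Z=\pm\lambda g-\lambda^2P_xg^2 .
$$
Each satisfies $P_xe^Z\le1$. This follows from $e^{y-y^2}\le1+y$ and $e^y\le1+y+y^2$, both valid for $|y|\le1/2$.

Let $s_{x,1},s_{x,2},\dots$ be the sequence attached to $x$, and set
$$
\xi_x=\Big[\max_Z\max_{\nu\le K}\sum_{i\le\nu}Z(s_{x,i})-\iota\Big]_+.
$$
These variables are independent, and $\mathbb Ee^{\xi_x}\le1+4Ke^{-\iota}\le1+1/|\mathcal X|$. By Markov's inequality and a union bound, with probability at least $1-e^{-\iota}$, every sequence in the net satisfies $\sum_x\xi_x\le(D+1)\iota+1$.

Whatever the counts are, $N(x)\Gamma_x\le\iota+\xi_x$. Therefore
$$
\sum_xd(x)\Gamma_x\le\iota\sum_x\frac{d(x)}{N(x)}+\Big(\sum_x\xi_x\Big)\max_x\frac{d(x)}{N(x)}.
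$$
Passing from the net to $\mathcal F$ changes each $\Gamma_x$ by at most $c/K\le c/N(x)$. ∎

### A.2 Proof of Lemma 2

**A multiscale decomposition.** Write $V=V^\star$ and $J=\lceil\log_2(H+1)\rceil$, so that $H<2^J\le2H$. Call $h\in\{1,\dots,H+1\}$ a *$j$-checkpoint* if $2^j$ divides $H+1-h$. For $0\le j\le J$, define by backward recursion
$$
V_h^j(s)=\begin{cases}V_h(s),&h\text{ is a $j$-checkpoint},\\\max_aP_{h,s,a}V_{h+1}^j,&\text{otherwise}.\end{cases}
$$
Thus $V^j$ ignores the rewards earned before the next checkpoint. Backward induction gives $V=V^0\ge V^1\ge\dots\ge V^J=0$ and
$$
Z^j:=V-V^j\in[0,2^j].
$$
Consequently $V=\sum_{j<J}U^j$, where $U^j=Z^{j+1}-Z^j\in[0,2^{j+1}]$.

The sequence $U^j$ depends on the reward only through the values of $V$ at the $j$-checkpoints. This dependence is $2$-Lipschitz in the supremum norm. At most $H/2^j$ of these checkpoints lie in $[H]$.

As $r$ varies, the sequences $2^{-j-1}U^j$ therefore form a deterministic class containing a $1/K$-net of size at most $(HK+1)^{SH/2^j}$. We apply Lemma 1 to this class with $D=SH/2^j$ and $\lambda=\eta/(24J)$, for every $j<J$ and every admissible $\eta$.

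**Second moments at each scale.** Fix a reward and a plan. For a sequence $Y$, write
$$
\Delta_x(Y)=(\widehat P_x-P_x)Y_{h+1},\qquad M_x(Y)=\widehat P_x(Y_{h+1}-P_xY_{h+1})^2.
$$
Let
$$
\mathcal E=\sum_{j<J}\sum_xd(x)|\Delta_x(U^j)|.
$$
This bounds $\sum_xd(x)|\Delta_x(Z^j)|$ for every $j$, including $Z^J=V$. It suffices to show $\mathcal E\le\mathsf{pen}/2$.

Let $u(x)=V_h(s)-P_xV_{h+1}\ge0$. By (1), $\sum_xd(x)u(x)\le H+\mathcal E$. Set $Z_0^j=0$. Every triple satisfies
$$
Z_h^j(s)\le u(x)+P_xZ_{h+1}^j .
$$
Indeed, the left side vanishes at step $0$ and at checkpoints, and elsewhere $V_h^j(s)\ge P_xV_{h+1}^j$. Hence $Z_h^j(s)^2-(P_xZ^j_{h+1})^2\le2^{j+1}u(x)$. Expanding the square now gives
$$
\begin{aligned}
M_x(Z^j)&=\widehat P_x(Z_{h+1}^j)^2-(P_xZ_{h+1}^j)^2-2(P_xZ_{h+1}^j)\Delta_x(Z^j)\\
&\le\big[\widehat P_x(Z_{h+1}^j)^2-Z_h^j(s)^2\big]+2^{j+1}\big(u(x)+|\Delta_x(Z^j)|\big).
\end{aligned}
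$$
By (1), the bracketed terms sum against $d$ to at most $4^j\le2^{j+1}H$. Thus $\sum_xd(x)M_x(Z^j)\le2^{j+2}(H+\mathcal E)$. Since $M_x(U^j)\le2M_x(Z^j)+2M_x(Z^{j+1})$,
$$
\sum_xd(x)M_x(U^j)\le24\cdot2^j(H+\mathcal E). \tag{15}
$$
The factor $2^j$ here offsets the factor $2^{-j}$ in the entropy.

**Summing over scales.** By the definition of $\Gamma_x$,
$$
|\Delta_x(U^j)|\le\lambda2^{-j-1}M_x(U^j)+\frac{2^{j+1}}\lambda\Gamma_x\big(2^{-j-1}U_{h+1}^j,\lambda\big).
$$
Lemma 1, inequality (15) and $2^j\le H$ yield
$$
\sum_xd'(x)|\Delta_x(U^j)|\le12\lambda(H+\mathcal E)+\frac{cH\iota}\lambda\|d'\|_N.
$$

For $d''$ we use $\|\widehat P_x-P_x\|_1\lesssim\sqrt{S\iota/N(x)}$. This follows from Hoeffding's inequality and a union bound over subsets of $\mathcal S$, triples and counts. It gives $\sum_j|\Delta_x(U^j)|\lesssim H\sqrt{S\iota/N(x)}$.

Summing over $j$ and using $J\lesssim\iota$, we arrive at
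$$
\mathcal E\le\frac\eta2(H+\mathcal E)+\frac{cH\iota^3}\eta\|d'\|_N+cH\sum_xd''(x)\sqrt{\frac{S\iota}{N(x)}}.
$$
Since $\eta\le1$, rearranging proves the lemma. ∎

### A.3 Proof of Lemma 3

Set $z_0=1$. Given $z_h$, define the two inflows
$$
b=\sum_s\mu_h(s)Q_{h,s},\qquad b'=\sum_sz_h(s)\mu_h(s)Q'_{h,s}.
$$
Put $w=z_{h+1}=\min\{2,b'/b\}$, with $w=2$ where $b=0$. Let $o_h=\sum_s(b'-wb)(s)$ be the overflow. Its summands are nonnegative and vanish unless $w=2$.

Since $w\mu_{h+1}\le wb\le b'$, the vector $z\mu$ is a $Q'$-flow. Its leak at step $h+1$ is $o_h+\sum_sw(b-\mu_{h+1})(s)$. Its total leak is therefore at most $\sum_ho_h+2\,\mathsf{leak}(\mu)$.

At each state, with $f=w/2$,
$$
\begin{aligned}
2z_hQ'w-Qw^2&=2z_hQw-(Qw)^2+2z_h(Q'-Q)w-\mathrm{Var}_Q(w)\\
&\le z_h^2+8|(Q'-Q)f|-4\,\mathrm{Var}_Q(f).
\end{aligned}
$$
Summing against $\mu_h$ gives
$$
\sum_sbw^2+4o_h=\sum_s(2wb'-bw^2)\le\sum_s\mu_hz_h^2+4e_h.
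$$
We also have $\sum_sbw+o_h=\sum_s\mu_hz_h$ and $\sum_sb=\sum_s\mu_h$. Write $\Phi_h=\sum_s\mu_h(z_h-1)^2$. Combining these three relations with $\mu_{h+1}\le b$ yields
$$
\Phi_{h+1}+2o_h\le\Phi_h+4e_h.
$$
As $\Phi_0=0$, we conclude that $\Phi_h\le4e$ and $\sum_ho_h\le2e$. ∎

### A.4 Proof of Lemma 4

Write $n=K^{\rm off}$. We use the Chernoff bound in the following form: a binomial variable with mean $\nu\ge4\iota$ lies in $[\nu/4,3\nu]$, except with probability $2e^{-\iota}$.

The triples of $\pi$ with $d^{\rm off}(x)<200\iota/n$ have total offline mass at most $200\iota HS/n$. If $K^{\rm on}\le n$, every other triple has $N(x)\ge nd^{\rm off}(x)/4$ and is not thin. This proves the first case.

Now suppose $K^{\rm on}>n$. Let $d_h^{\rm off}(s)$ be the state occupancy, and define
$$
Q_{h,s}=\sum_a\frac{d^{\rm off}(h,s,a)}{d_h^{\rm off}(s)}P_{h,s,a},\qquad Q'_{h,s}=\sum_a\pi^{\rm bc}(a\mid h,s)P_{h,s,a}.
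$$
Both kernels equal $\rho$ at step $0$, and $Q_{h,s}$ is arbitrary where $d_h^{\rm off}(s)=0$. The state occupancy is a $Q$-flow. We verify the hypothesis of Lemma 3 for it with $e_h\lesssim S\iota/n$.

States with $d_h^{\rm off}(s)<4\iota/n$ contribute at most $12S\iota/n$. Every other state is visited at least $nd_h^{\rm off}(s)/4$ times offline. Condition on the step-$h$ states of all offline trajectories. Their step-$h$ actions are then independent.

Hence $(Q'_{h,s}-Q_{h,s})f$ is an average of i.i.d. centered variables, bounded by $1$ and with variance at most $\mathrm{Var}_{Q_{h,s}}(f)$. These averages are independent across $s$. The proof of Lemma 1 applies with $\lambda=1/3$ and $D=S$, using only the two choices of $Z$ that subtract the true variance. All ratios of mass to count are at most $4/n$, so $e_h\lesssim S\iota/n$.

By Lemma 3, the states with $z_h(s)<1/2$ have offline mass at most $cHS\iota/n$ at each step. Their total mass is at most $cH^2S\iota/n$.

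Any $Q'$-flow is dominated by the occupancy of $\pi^{\rm bc}$. Every remaining state is therefore visited by $\pi^{\rm bc}$ with probability at least $d_h^{\rm off}(s)/2$. Let $x$ be a triple at such a state with $d^{\rm off}(x)\ge200\iota/n$. The Chernoff bound for the offline counts gives $d^{\pi^{\rm bc}}(x)\ge d^{\rm off}(x)/24$. Applying it again to Stage 1 gives
$$
N(x)\ge K^{\rm on}d^{\rm off}(x)/192\ge Kd^{\rm off}(x)/400.
$$
So $x$ is not thin. ∎

### A.5 Proof of Lemma 5

Fix an episode of Stage 2, with its current $\kappa$ and $\widehat P$. For a deterministic policy $\pi$ and $Q\in\{P,\widehat P\}$, define the abandonment probability
$$
W_{H+1}^{\pi,Q}=0,\qquad W_h^{\pi,Q}(s)=\kappa(x)+(1-\kappa(x))Q_xW_{h+1}^{\pi,Q},\qquad x=(h,s,\pi_h(s)).
$$
Let $Q'$ be the other kernel. If $\kappa(x)<1$, then (6) gives $\gamma_x\lesssim\kappa(x)$. Convexity of $\psi$ and (7) therefore imply
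$$
\psi\big(W_h^{\pi,Q}(s)\big)\le c\,\kappa(x)+(1-\kappa(x))Q'_x\psi\big(W_{h+1}^{\pi,Q}\big).
$$
Backward induction gives $W^{\pi,Q}\le cW^{\pi,Q'}$.

The policy $\pi^k$ played in episode $k$ maximizes $W^{\pi,\widehat P}$, and $\kappa$ can only decrease over time. Hence, for every $\pi$,
$$
\mathsf{leak}(\mu^\pi)\le\rho W_1^{\pi,P}\lesssim\rho W_1^{\pi^k,\widehat P}\lesssim\rho W_1^{\pi^k,P}\le\mathbb E[X_k\mid\text{past}].
$$
Here $X_k=\min\{1,\sum_h\kappa(x_h^k)\}$, and $x_h^k$ is the triple visited at step $h$ of that episode.

Summing over the visits to each triple gives
$$
\sum_kX_k\le HSA\big(1+S\iota(1+\log K)\big)\lesssim HS^2A\iota^2.
$$
For $X\in[0,1]$ we have $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Thus, except with probability $e^{-\iota}$,
$$
\sum_k\mathbb E[X_k\mid\text{past}]\le2\sum_kX_k+2\iota.
$$
Averaging over the $K^{\rm on}/2$ episodes proves the first claim.

On the support of $\mu^\pi$, apart from $x_0$, we have $\kappa=S\iota/N$. Therefore
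$$
S\iota\sum_{x\ne x_0}\frac{\mu^\pi(x)}{N(x)}\le\mathsf{leak}(\mu^\pi).
$$
Since $N(x_0)=K$, this proves the second claim. The third follows by bounding each maximum by a sum. ∎

## B Proof of Theorem 2

We treat the three terms of (3) separately and use the family for the largest one. Each family carries a prior, so it is enough to bound the failure probability under that prior. In states where all actions have the same effect, both the behavior policy and the optimal policies use action $1$.

### B.1 The second and third terms

**The MDP.** Let $L=\lfloor S/8\rfloor$. We use the following states:

- a waiting state and an absorbing sink;
- a complete binary tree with $2^t\in(L/2,L]$ leaves;
- $2L$ absorbing terminal states $(j,\pm)$, for $j\in[L]$.

An episode starts in the waiting state with probability $p_0$, and in the sink otherwise. In the waiting state, action $1$ stays and action $3$ moves to a uniformly random terminal state. At steps $h\le H/4$, action $2$ moves to the root. At an internal node, actions $1$ and $2$ select a child.

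An *arm* is a choice of entry time, leaf and action at that leaf. There are $M_{\max}=\lfloor H/4\rfloor2^tA\asymp HSA$ arms. Declare $M\ge2$ of them active. Active arm $i$ leads to $(j,\pm)$ with probability
$$
\frac{1\pm\theta v_{ij}}{2L},
$$
where $\theta\in(0,1]$ and the vectors $v_i\in\{\pm1\}^L$ are independent and uniform. All unspecified transitions lead to the sink. For large $c_1$, every arm is resolved by step $H/2$.

**The rewards.** For $u\in\{\pm1\}^L$, let $r^u$ pay $1$ in the states $(j,u_j)$ at steps $h>H/2$, and $0$ elsewhere. With $H_1=\lceil H/2\rceil$, active arm $i$ has value
$$
\frac{H_1}2\Big(1+\frac{\theta\langle u,v_i\rangle}L\Big).
$$
Any course of action that pulls no active arm has value at most $H_1/2$.

Let $\mathcal O$ be the event that $\langle v_i,v_{i'}\rangle\le L/4$ for all $i\ne i'$. By Hoeffding's inequality, $\mathbb P(\mathcal O)\ge1-M^2e^{-L/32}\ge0.9$.

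Let $B(v)$ be the Hamming ball of radius $L/8$ around $v$. On $\mathcal O$, every $u\in B(v_i)$ satisfies $\langle u,v_i\rangle\ge3L/4$ and $\langle u,v_{i'}\rangle\le L/2$ for $i'\ne i$. Pulling arm $i$ is then optimal for $r^u$, with margin at least $H_1\theta/8$.

**The information bound.** Suppose that the behavior policy does not depend on $(v_i)$. Suppose also that the expected total number of pulls of active arms, offline and online, is at most $T$. Take $\theta=\min\{1,c\sqrt{ML/T}\}$ for a small constant $c$. We claim that, with probability at least $0.7$, the event $\mathcal O$ holds and
$$
\mathsf{err}(r^u)\ge p_0H\theta/32\quad\text{for some }i\text{ and some }u\in B(v_i). \tag{16}
$$

Let $F_i$ be the set of $u$ for which $\widehat\pi_{r^u}$, started in the waiting state, pulls arm $i$ with probability greater than $1/2$. These random sets are disjoint. Let $\mathcal A_i$ be the event that $F_i$ has uniform measure at most $1/2$ and contains $B(v_i)$.

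If $\mathcal O$ holds and (16) fails, then $B(v_i)\subseteq F_i$ for every $i$. At most one $F_i$ has measure above $1/2$. So at least $M-1\ge M/2$ of the events $\mathcal A_i$ occur.

Let $\mathbb Q_i$ be the law under which the vectors are drawn as before, but arm $i$ leads to a uniform terminal state. Under $\mathbb Q_i$, the vector $v_i$ is independent of $F_i$.

We use concentration on the cube (Talagrand, 1995). For the uniform measure $\nu$ on $\{\pm1\}^L$ and any nonempty set $D$,
$$
\nu(D)\,\nu\{v:\mathrm{dist}(v,D)\ge y\}\le e^{-y^2/(4L)},
$$
where $\mathrm{dist}$ is Hamming distance. Taking $D=F_i^{\rm c}$ and $y=L/8$ gives $\mathbb Q_i(\mathcal A_i)\le2e^{-L/256}$.

Let $N_i$ count the pulls of arm $i$. Each pull contributes at most $\theta^2$ to the relative entropy, so the chain rule gives $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q_i)\le\theta^2\mathbb EN_i$. By data processing,
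$$
\mathbb P(\mathcal A_i)\,(L/256-\log2)\le\theta^2\,\mathbb EN_i+\log2 .
$$
For small $c$ and large $c_1$, summing gives $\sum_i\mathbb P(\mathcal A_i)\le M/10$. By Markov's inequality, at least $M/2$ of these events occur with probability at most $1/5$. This proves the claim.

**The second term.** Take $p_0=1$ and $M=\min\{\lfloor C\rfloor,M_{\max}\}$. The behavior policy goes to each active arm with probability $1/C$ and otherwise waits forever. On $\mathcal O$, every reward in (16) has $C_r^\star(0)\le C$, because its optimal policy is a component of this mixture.

We may take $T=K^{\rm off}M/C+K^{\rm on}$. Since $T/M\lesssim K/C+K^{\rm on}/(HSA)$, the error in (16) is at least
$$
c\min\bigg\{H,\sqrt{\frac{H^2S}{K/C+K^{\rm on}/(HSA)}}\bigg\}.
$$

**The third term.** Assume $\sigma>0$. Take $M=M_{\max}$ and $p_0=\min\{1,H\sigma/(t+2)\}$. In the waiting state, the behavior policy waits forever with probability $1/2$ and otherwise plays action $3$ at step $1$.

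A policy that goes to an active arm has density ratio at most $2$ while waiting, at most $2(1+\theta)\le4$ in terminal states, and $1$ in the sink. Its other triples are the entry action and the $t+1$ actions in the tree. They have total mass $(t+2)p_0\le H\sigma$. On $\mathcal O$, every reward in (16) therefore has $C_r^\star(\sigma)\le4\le C$.

Here $T=p_0K^{\rm on}$, so the error is at least
$$
c\min\bigg\{Hp_0,\sqrt{\frac{H^3S^2A\,p_0}{K^{\rm on}}}\bigg\}.
$$
This gives the required bound because $p_0\gtrsim p/\log S$.

### B.2 The first term

One reward suffices here, and the construction is of the type used by Xie et al. (2021). There are a waiting state, an absorbing good state and an absorbing bad state. The other $S-3$ states at steps $2,\dots,\lfloor H/4\rfloor+1$ form $M\asymp HS$ *contexts*. Regardless of the actions taken, an episode waits and then visits exactly one context, chosen uniformly. The good state pays $1$ at steps $h>H/2$, and all other rewards are zero.

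Let $B=\min\{A-1,\lfloor C\rfloor\}\ge2$. Each context $i$ has an independent uniform action $a_i^\star\in[B]$. This action leads to the good state with probability $1/2+\theta$, where $\theta\le1/4$. Every other action does so with probability $1/2$. The remaining probability goes to the bad state.

In each context, the behavior policy plays each action in $[B]$ with probability $1/C$, and action $A$ otherwise. The optimal policy has density ratio $C$ at the contexts and at most $2$ elsewhere. Thus $C_r^\star(0)\le C$.

Let $\widehat a_i$ be an action sampled from the output policy at context $i$. Compare with the law in which this context has no favored action. Under that law, the actions in $[B]$ are played there at most $(K^{\rm off}B/C+K^{\rm on})/M$ times in expectation. The divergence $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\theta))$ is at most $4\theta^2$. Pinsker's and Jensen's inequalities give
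$$
\mathbb P(\widehat a_i=a_i^\star)\le\frac1B+\sqrt{\frac{2\theta^2}M\Big(\frac{K^{\rm off}}C+\frac{K^{\rm on}}B\Big)}.
$$
Choose $\theta=c\min\big\{1,\sqrt{HS/(K/C+K^{\rm on}/A)}\big\}$ with $c$ small. The right side is then at most $0.6$.

The probability that the output policy plays a wrong action at its context therefore has expectation at least $0.4$. It is at least $0.2$ with probability at least $1/4$, and on that event $\mathsf{err}(r)\ge H\theta/10$. This gives the first term and completes the proof of Theorem 2. ∎
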